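\documentclass[aps,prx,reprint,nofootinbib]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\dL}{d_{\mathrm L}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\begin{document}

\title{An Elementary Proof of the Integer R\'enyi Hierarchy
for Stabilizer Codes\\ under Independent-Event Pauli Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For a qubit stabilizer code under Pauli noise built from independent
Bernoulli events, the R\'enyi coherent information cannot decrease as
the integer R\'enyi index grows. Vijay, Colmenarez, and Lee derived this
from a theorem on two nested linear labels of independent random bits,
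using a tensorized channel comparison, Harris's inequality, and a pinned
Ising model. We give a short proof of their full theorem, including the
von Neumann order, that quotes only the inequalities of Jensen and
H\"older. First, we compare orders one and two by a convexity argument
that makes every bit deterministic or fair, a case in which all orders
agree. Second, we compare higher consecutive orders by one application
of an inequality for the probabilities of two subspaces, which we prove
by counting. The proof also determines the equality cases: if the labels
are inequivalent and no bit is deterministic or fair, every step of the
hierarchy is strict.
\end{abstract}

\maketitle

\section{Introduction}

The decoding transition of a noisy quantum code is often located through
the R\'enyi coherent information $I_c^{(n)}$, whose integer orders
$n\geq2$ can be computed from replica partition
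functions~\cite{Fan,LiMong}. To relate such calculations to the von
Neumann quantity $I_c^{(1)}$, one needs to know how the orders compare.
Vijay, Colmenarez, and Lee~\cite{VCL} showed that
$I_c^{(1)}\leq I_c^{(2)}\leq\cdots$ for every qubit stabilizer code whose
Pauli errors arise from independent Bernoulli events. Their underlying
theorem is classical. If $T$ and $C$ are linear functions of independent
bits and $T$ determines $C$, then $\Delta_n=H_n(T)-H_n(C)$ is
nonincreasing along the positive integers.

Both entropies in $\Delta_n$ are nonincreasing in $n$, so the order of
the differences depends on the noise, and some Pauli channels reverse
it~\cite{VCL}. The proof in Ref.~\cite{VCL} brings in the noise through
two auxiliary models. For $\Delta_1\geq\Delta_2$, it passes to an erasure
channel by a strong data-processing inequality and its tensorization,
and then applies Harris's inequality~\cite{Harris} to random ranks. For
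$n\geq2$, it builds a replicated Ising ferromagnet, writes $\Delta_n$ as
an integral over a pinning field, and switches on an extra replica
continuously, using the Griffiths--Kelly--Sherman (GKS)
inequality~\cite{Griffiths,KS}. In independent work, Yang, Lensky, and
Jian~\cite{YLJ} used a GKS argument to order replica spin correlations
for $n\geq2$; their argument does not treat $n=1$.

We show that both auxiliary models can be dispensed with. Let $f$ and $g$
be the probabilities of the fine and coarse labels that actually occur.
The theorem follows from
\begin{align}
\E\frac fg&\leq\frac{\E f}{\E g},
\label{eq:one}\\
\frac{\E f^m}{\E g^m}&\leq\frac{\E[f^mg]}{\E g^{m+1}},
\qquad m=1,2,\ldots,
\label{eq:two}
\end{align}
by Jensen's and H\"older's inequalities, respectively.

First, we prove Eq.~\eqref{eq:one} by observing that
$\E[f/g]\,\E g-\E f$ is convex in the squared bias of each bit and
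vanishes when all bits are deterministic or fair. The method of moving
one squared bias at a time to $0$ or $1$ comes from the
information-percolation bound of Abbe and Boix-Adser\`a~\cite{AB}. We
apply it to the whole expression, so that one calculation does the work
of both the erasure comparison and Harris's inequality.

Second, we read the four expectations in Eq.~\eqref{eq:two} as
probabilities of four subspaces and compare them by
Lemma~\ref{lem:subspace}. H\"older's inequality then takes the place of
the pinning integral. We claim no novelty for the lemma. It is a subspace
form of the GKS inequality, and the proof we include combines Ginibre's
doubling of variables~\cite{Ginibre} with the comparison between a
subspace and its cosets that goes back to Sullivan~\cite{Sullivan}.
Related inequalities appear in Ref.~\cite{CR} for binary subgroups and in
Ref.~\cite{RS} for Gaussians on lattices.

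Section~\ref{sec:hierarchy} contains the whole proof.
Section~\ref{sec:consequences} draws two further consequences from it,
and the Appendix extends the steps with $n\geq2$ to symmetric $d$-ary
faults.

\section{R\'enyi hierarchy}
\label{sec:hierarchy}

For a random variable $X$ with finitely many values, put
$H_n(X):=(1-n)^{-1}\log\sum_x\Pr[X=x]^n$ when $1<n<\infty$. The limits
$H_1$ and $H_\infty$ are the Shannon entropy and the min-entropy.

A \emph{binary-linear model} consists of a random vector $b\in\F_2^M$
with independent coordinates, $\Pr[b_a=1]=p_a\in[0,1]$, and two subspaces
$K_T\subseteq K_C\subseteq\F_2^M$. Its fine label is $T(b):=b+K_T$, its
coarse label is $C(b):=b+K_C$, and
\begin{align}
\Delta_n:=H_n(T(b))-H_n(C(b)).
\end{align}

\begin{theorem}[Binary-linear hierarchy~\cite{VCL}]
\label{thm:main}
Every binary-linear model satisfies
\begin{align}
\Delta_1\geq\Delta_2\geq\Delta_3\geq\cdots\geq\Delta_\infty.
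\end{align}
\end{theorem}

For the quantum statement, maximally entangle the code space of a
stabilizer code on qubits $Q$ with a reference $R$.
\emph{Independent-event Pauli noise} applies fixed Pauli operators
$e_1,\ldots,e_M$ of arbitrary support to $Q$, independently and with
probabilities $p_1,\ldots,p_M$. For the resulting state, let
$I_c^{(n)}:=H_n(Q)-H_n(RQ)$, where the entropies are those of the
eigenvalue distributions.

\begin{corollary}[Stabilizer-code hierarchy~\cite{VCL}]
\label{cor:main}
Under independent-event Pauli noise, every stabilizer code on finitely
many qubits has
\begin{align}
I_c^{(1)}\leq I_c^{(2)}\leq\cdots\leq I_c^{(\infty)}.
\end{align}
\end{corollary}

To prove the theorem, let $P$ be the law of $b$ and define the random
variables
\begin{align}
f:=P(b+K_T),\qquad g:=P(b+K_C).
\end{align}
Almost surely $0<f\leq g$. We have $\E f^m=\sum_\tau P(\tau)^{m+1}$, where
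$\tau$ runs over the cosets of $K_T$, and likewise for $g$. Hence
\begin{align}
\Delta_1=-\E\log\frac fg,\qquad
e^{-m\Delta_{m+1}}=\frac{\E f^m}{\E g^m}
\label{eq:moments}
\end{align}
for $m\geq1$. Replacing $p_a$ by $1-p_a$ translates $P$ by a fixed vector
and does not change the joint law of $(f,g)$. Both steps use this
symmetry.

\begin{proof}[Step I: orders one and two]
By Jensen's inequality, $e^{-\Delta_1}\leq\E[f/g]$, whereas
$e^{-\Delta_2}=\E f/\E g$. So $\Delta_1\geq\Delta_2$ follows from
Eq.~\eqref{eq:one}, that is, from
\begin{align}
D:=\E[f/g]\,\E g-\E f\leq0.
\end{align}

Vary a single $p_a$, and put $\rho:=1-2p_a\in[-1,1]$ and $t:=\rho^2$. The
probability of any set is affine in $\rho$. For a fine coset $\tau$ and
the coarse coset $c$ containing it, we can therefore write
\begin{align}
P(c)=\gamma(1+\delta\rho),\qquad
P(\tau)=\alpha(1+\delta\rho)+\beta\rho,
\end{align}
where $\gamma,\delta$ depend on $c$ and $\alpha,\beta$ depend on $\tau$.
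Here we discard any $c$ whose probability vanishes identically, so that
nonnegativity on $[-1,1]$ gives $\gamma>0$ and $|\delta|\leq1$. For
$|\rho|<1$,
\begin{align}
\frac{P(\tau)^2}{P(c)}
=\frac1\gamma\left[\alpha^2(1+\delta\rho)+2\alpha\beta\rho
+\frac{\beta^2\rho^2}{1+\delta\rho}\right].
\end{align}
The three expectations in $D$ are $\sum_\tau P(\tau)^2/P(c)$,
$\sum_cP(c)^2$, and $\sum_\tau P(\tau)^2$. By the symmetry above they are
even in $\rho$, so we may average each summand over $\pm\rho$:
\begin{align}
\E[f/g]&=\sum_\tau\frac1\gamma
\left[\alpha^2+\frac{\beta^2t}{1-\delta^2t}\right],\nonumber\\
\E g&=\sum_c\gamma^2(1+\delta^2t),\nonumber\\
\E f&=\sum_\tau\left[\alpha^2+(\alpha\delta+\beta)^2t\right].
\end{align}
The first two are power series in $t$ with nonnegative coefficients,
hence so is their product. The third is affine. Thus $D$ is convex for
$t\in[0,1)$. It is also continuous at $t=1$, because $P(\tau)^2/P(c)$,
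read as zero when $P(c)=0$, lies between $0$ and $P(c)$.

Consequently we can move $t$ to $0$ or $1$, and thus $p_a$ to $1/2$ or
$0$, without decreasing $D$. Do this for each $a$ in turn. At the end $b$
is uniform on a subspace $W$, so $f=|K_T\cap W|/|W|$ and
$g=|K_C\cap W|/|W|$ are constants and $D=0$. The original value of $D$
was therefore at most zero.
\end{proof}

The remaining orders need one fact about subspaces.

\begin{lemma}[Subspace inequality]
\label{lem:subspace}
Let $\pi$ be the law of $N$ independent bits, each equal to one with
probability at most $1/2$. For all subspaces $A,B\subseteq\F_2^N$,
\begin{align}
\pi(A)\,\pi(B)\leq\pi(A\cap B)\,\pi(A+B).
\label{eq:subspace}
\end{align}
\end{lemma}

\begin{proof}
Put $V:=A\cap B$. Under any law of the stated kind, no coset of $V$ is
more likely than $V$. Indeed, a bit with mean $r\leq1/2$ can be generated
as a fair bit with probability $2r$ and as zero otherwise. The law is
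thus a mixture of uniform laws on subspaces $W$, and a coset of $V$ meets
$W$ in either $0$ or $|V\cap W|$ points.

Now draw $x,y$ independently from $\pi$ and condition on $w:=x+y$. The
bits of $x$ remain independent. If $x_i$ had mean $r$, its new mean is
$1/2$ when $w_i=1$ and $r^2/[r^2+(1-r)^2]\leq1/2$ when $w_i=0$. So the
preceding paragraph applies to the conditional law of $x$. The event
$\{x\in A,\ y\in B\}$ says that $x$ lies in $A\cap(B+w)$, which is a coset
of $V$ if $w\in A+B$ and is empty otherwise. Replacing this coset by $V$
and averaging over $w$ gives
\begin{align}
\pi(A)\pi(B)&\leq\Pr[x\in V,\ x+y\in A+B]\nonumber\\
&=\Pr[x\in V,\ y\in A+B],
\end{align}
where the equality uses $V\subseteq A+B$. The last probability is
$\pi(V)\pi(A+B)$.
\end{proof}

\begin{proof}[Step II: orders two and above]
By symmetry, assume that every $p_a\leq1/2$. Fix an integer $m\geq1$, and
let $\pi$ be the joint law of independent copies $b^0,\ldots,b^{m+1}$ of
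$b$. The events
\begin{align}
A&:=\{T(b^0)=\cdots=T(b^m)\},\nonumber\\
B&:=\{C(b^0)=\cdots=C(b^m)=C(b^{m+1})\},\nonumber\\
U&:=\{C(b^0)=\cdots=C(b^m)\}
\label{eq:events}
\end{align}
are subspaces of $(\F_2^M)^{m+2}$. Both $A$ and $B$ lie in $U$, and hence
so does $A+B$. Conditioning on $b^0$ gives
\begin{align}
\pi(A)&=\E f^m,& \pi(A\cap B)&=\E[f^mg],\nonumber\\
\pi(U)&=\E g^m,& \pi(B)&=\E g^{m+1}.
\end{align}
Lemma~\ref{lem:subspace}, followed by H\"older's inequality with
exponents $(m+1)/m$ and $m+1$, now yields
\begin{align}
\frac{\E f^m}{\E g^m}
\leq\frac{\E[f^mg]}{\E g^{m+1}}
\leq\left(\frac{\E f^{m+1}}{\E g^{m+1}}\right)^{m/(m+1)}.
\label{eq:holder}
\end{align}
By Eq.~\eqref{eq:moments}, this reads
$e^{-m\Delta_{m+1}}\leq e^{-m\Delta_{m+2}}$. Thus
$\Delta_{m+1}\geq\Delta_{m+2}$. Since $\Delta_n\to\Delta_\infty$, the two
steps prove Theorem~\ref{thm:main}.
\end{proof}

\textit{Stabilizer codes.--}
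For completeness we recall how Ref.~\cite{VCL} obtains
Corollary~\ref{cor:main}. Regard Pauli operators modulo phase as binary
vectors, so that the total error is $e(b)=\sum_ab_ae_a$. Let $K_T$ and
$K_C$ be the preimages under $e$ of the stabilizer and of its normalizer.
Two errors take the encoded maximally entangled state to the same state
if they differ by a stabilizer, and to orthogonal states otherwise.
Therefore $H_n(RQ)=H_n(T(b))$. On $Q$ alone, an error produces the
maximally mixed state of its syndrome sector. These sectors are mutually
orthogonal, are labeled by $C(b)$, and all have the logical dimension
$\dL$. Therefore $H_n(Q)=H_n(C(b))+\log\dL$, and
\begin{align}
I_c^{(n)}=\log\dL-\Delta_n,
\end{align}
which proves the corollary.

\textit{Other binary-linear models.--}
The other applications in Ref.~\cite{VCL} are also instances of
Theorem~\ref{thm:main}. For a classical linear code under independent
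bit flips, $K_T=\{0\}$ and $K_C$ is the code. For a detector error model
with independent faults, $C$ lists the detector outcomes and $T$ appends
the logical flips.

\section{Strictness and matched syndromes}
\label{sec:consequences}

The equality cases of the hierarchy, raised as a question in
Ref.~\cite{VCL}, can be read off from the proof. Deterministic bits only
shift the labels, so we omit them.

\begin{proposition}[Equality cases]
\label{prop:strict}
In a binary-linear model with $0<p_a<1$ for all $a$, let $W_0$ be spanned
by the unit vectors of the bits with $p_a=1/2$. If
$K_C\subseteq K_T+W_0$, then $\Delta_n=\log|K_C/K_T|$ for all $n$.
Otherwise $\Delta_n>\Delta_{n+1}$ for every integer $n\geq1$.
\end{proposition}

\begin{proof}
View $f$ as a function on $\F_2^M$. Its Fourier coefficient
$\sum_bf(b)(-1)^{u\cdot b}$ equals $|K_T|\prod_{a:u_a=1}(1-2p_a)$ if
$u\perp K_T$, and zero otherwise. The Fourier support is therefore
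exactly $(K_T+W_0)^\perp$, so the translations that preserve $f$ are
exactly those in $K_T+W_0$.

If $K_C\subseteq K_T+W_0$, it follows that $g=|K_C/K_T|f$, and
Eq.~\eqref{eq:moments} gives the stated value. Conversely,
$\Delta_n=\Delta_{n+1}$ requires equality in Jensen's inequality when
$n=1$, and in H\"older's when $n\geq2$. In either case $f/g$ is constant
on the support of $P$, which is all of $\F_2^M$. Since $g$ is invariant
under $K_C$, so is $f$, and $K_C\subseteq K_T+W_0$.
\end{proof}

\textit{Matched-syndrome decoding.--}
Suppose that $n$ independent noisy code blocks are accepted only when
their syndromes agree~\cite{LiMong,VCL}. An accepted block has syndrome
$c$ with probability $Q_n(c)\propto P(c)^n$, and its fine label still has
the posterior law $P(\tau|c)$. The maximum-likelihood decoder succeeds
with probability $F_n:=\sum_cQ_n(c)\max_\tau P(\tau|c)$. A decoder that
samples its correction from the posterior succeeds with probability
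\begin{align}
G_n:=\sum_cQ_n(c)\sum_\tau P(\tau|c)^2
=\frac{\E[fg^{n-2}]}{\E g^{n-1}}.
\end{align}

\begin{proposition}[Matching more blocks]
\label{prop:match}
For a qubit stabilizer code under independent-event Pauli noise,
$G_1\leq G_2\leq G_3\leq\cdots$. Moreover, $F_k\geq F_n^2$ for all
integers $k\geq n\geq1$.
\end{proposition}

\begin{proof}
Equation~\eqref{eq:one} is $G_1\leq G_2$. For $m\geq1$, replace $A$ in
Eq.~\eqref{eq:events} by $U\cap\{T(b^0)=T(b^1)\}$.
Lemma~\ref{lem:subspace} then gives
$\E[fg^{m-1}]\,\E g^{m+1}\leq\E[fg^m]\,\E g^m$, which is
$G_{m+1}\leq G_{m+2}$. Finally, a probability vector with largest entry
$r$ has sum of squares between $r^2$ and $r$. Averaging over $Q_n$ and
using Jensen's inequality gives $F_n^2\leq G_n\leq F_n$. Hence
$F_k\geq G_k\geq G_n\geq F_n^2$.
\end{proof}

\section{Conclusion and Outlook}

The integer R\'enyi hierarchy for independent binary faults reduces to
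Eqs.~\eqref{eq:one} and~\eqref{eq:two}. Each of these comes down to the
uniform distribution on a subspace, the first by convexity and the second
by conditioning on the sum of two samples.

The argument still has two steps, and it does not address noninteger
orders, because Step~II interprets $m$ as a number of copies. For
symmetric $d$-ary faults, the Appendix gives the steps with $n\geq2$. We
do not prove $\Delta_1\geq\Delta_2$ in that setting, where the symmetry
$\rho\mapsto-\rho$ of Step~I is unavailable.

\appendix

\section{Higher orders for nonbinary faults}

Call a fault $b_a\in\mathbb Z_d$ \emph{symmetric} if it is uniform on
$\mathbb Z_d$ with some probability $\theta_a\in[0,1]$ and is zero
otherwise. For subgroups $K_T\subseteq K_C\subseteq\mathbb Z_d^M$, define
$T$, $C$, and $\Delta_n$ as before.

\begin{proposition}
For independent symmetric faults in $\mathbb Z_d$, with any $d\geq2$, one
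has $\Delta_2\geq\Delta_3\geq\cdots\geq\Delta_\infty$.
\end{proposition}

\begin{proof}
The argument of Eqs.~\eqref{eq:events}--\eqref{eq:holder} applies
unchanged once Eq.~\eqref{eq:subspace} is known for subgroups
$A,B\subseteq\mathbb Z_d^N$ and for the law $\pi$ of $N$ independent
symmetric faults. We use the four functions theorem~\cite{AD}: if
nonnegative functions on the subsets of $\{1,\ldots,N\}$ satisfy
\begin{align}
\phi_1(I)\phi_2(J)\leq\phi_3(I\cap J)\phi_4(I\cup J)
\label{eq:four}
\end{align}
for all $I,J$, then
$(\sum\phi_1)(\sum\phi_2)\leq(\sum\phi_3)(\sum\phi_4)$.

Let $A_I$ consist of the elements of $A$ supported in $I$, and put
\begin{align}
\phi_A(I):=|A_I|\prod_{i\in I}\frac{\theta_i}{d}
\prod_{i\notin I}(1-\theta_i),
\end{align}
so that $\pi(A)=\sum_I\phi_A(I)$. Counting elements of subgroups gives
\begin{align}
|A_I|\,|B_J|&=|A_I\cap B_J|\,|A_I+B_J|\nonumber\\
&\leq|(A\cap B)_{I\cap J}|\,|(A+B)_{I\cup J}|.
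\end{align}
The product weights for the pair $(I,J)$ equal those for
$(I\cap J,I\cup J)$. Thus Eq.~\eqref{eq:four} holds for
$\phi_A,\phi_B,\phi_{A\cap B},\phi_{A+B}$, and Eq.~\eqref{eq:subspace}
follows.
\end{proof}

\end{document}
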